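# Tuning the Width Doubles the VC Dimension of a Radial Basis Function Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian, multiquadric or inverse multiquadric network with $p$ fixed centers and a fixed width has Vapnik-Chervonenkis dimension exactly $p$. We ask what happens when the width, a single number shared by all the basis functions, is also chosen during training. For affinely independent centers in dimension at least $p$, a choice between any two widths raises the VC dimension to exactly $2p-2$ for Gaussians and $2p-1$ for the other two types. For almost all centers in any dimension $n\ge 2$, a bounded number of widths raises it to at least $(2-\delta)p$. The factor 2 cannot be exceeded asymptotically by any subexponential list of widths or, for rational basis functions, by the continuum of all widths.

## 1. Radial basis function networks with a variable width

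Let $Y=\{\mathbf y_1,\dots,\mathbf y_p\}$ be a set of $p\ge2$ distinct *centers* in $\mathbf R^n$. The networks studied in this article compute functions

$$f(\mathbf x)=\rho\Big(\sum_{i=1}^p\lambda_i\,\psi\big(\|\mathbf x-\mathbf y_i\|^2/c^2\big)\Big),\tag{1}$$

where $c>0$ is the *width*, and $\rho(s)$ is 1 for $s\ge0$ and 0 otherwise. The basis function is either *Gaussian*, $\psi(s)=e^{-s}$, or of *power type*, $\psi(s)=(1+s)^\beta$. In the second case $\beta$ is fixed, with $0<\beta<1$ (multiquadric) or $\beta<0$ (inverse multiquadric). We call $\psi$ *rational* if $\beta$ is a negative integer.

For a set $C$ of widths, let $\mathcal V(Y,C)$ be the Vapnik-Chervonenkis (VC) dimension of the class of all functions (1) with $\boldsymbol\lambda\in\mathbf R^p$ and $c\in C$.

Anthony and Holden [1] proved that $\mathcal V(Y,\{c\})=p$ for all $Y$ and $c$, in agreement with the rule of thumb that the VC dimension is about the number of adjustable parameters. Their result assumes that $c$ is not adapted. In practice one usually tries several widths and keeps the best. How much capacity does this add? Counting parameters suggests an increase of about 1. Table 1 shows that the increase is about $p$.

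| Widths allowed | Centers | VC dimension | Source |
|---|---|---|---|
| One | Any | $p$ | [1] |
| Any two | Affinely independent, $n\ge p$ | $2p-2$ (Gaussian), $2p-1$ (power type) | Theorem 6 |
| $N(\delta)$ suitable widths | Almost all, $n\ge2$, $p$ large | $\ge(2-\delta)p$ | Theorem 13 |
| Any $2^{o(p)}$ widths | Any | $\le(2+o(1))p$ | Corollary 17 |
| All, with $\psi$ rational | Almost all, $n\ge2$ | $(2+o(1))p$ | Corollary 18 |

Table 1: The VC dimension of networks with $p$ fixed centers.

One case is not settled. When $\psi$ is not rational, and both the width and the inputs are unrestricted real numbers, our lower bounds apply but our upper bound is only $O(p\log p)$.

## 2. The VC dimension and sign vectors

### 2.1 Definitions and two standard lemmas

**Definition 1.** *A space of real functions* realizes *$\sigma\in\{\pm1\}^m$ on the points $\mathbf x_1,\dots,\mathbf x_m$ if it contains a function $g$ with $\sigma_jg(\mathbf x_j)>0$ for all $j$. A* run *of $\sigma$ is a maximal block of equal consecutive signs.*

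Our basis functions are positive, so a small increase in $\lambda_1$ removes any zero values of the sum in (1) on a finite set. Hence $\mathcal V(Y,C)$ is the largest number of points on which every sign vector is realized at some width in $C$. Such points are said to be *shattered*.

Only the column space of the $m\times p$ *design matrix* $\big(\psi(\|\mathbf x_j-\mathbf y_i\|^2/c^2)\big)$ matters here. Multiplying its rows and columns by positive numbers does not change the sign vectors realized, and a realized sign vector remains realized after a small perturbation of the matrix.

The first lemma underlies Dudley's theorem on vector spaces of functions [6].

**Lemma 2.** *Let $\mathbf u\ne0$ be orthogonal to a subspace $E$ of $\mathbf R^m$. If $\sigma_ju_j\ge0$ for all $j$, then $E$ does not realize $\sigma$.*

**Proof.** A vector realizing $\sigma$ has positive inner product with $\mathbf u$. ∎

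The second is a form of Descartes' rule.

**Lemma 3.** *Consider $r$ functions $s^{e_i}$ with distinct real $e_i$, or $r$ functions $(s+\kappa_i)^\beta$ with distinct $\kappa_i>0$ and $\beta\notin\{0,1,2,\dots\}$. A nontrivial linear combination has at most $r-1$ positive zeros, counted with multiplicity. On any points $0<s_1<\dots<s_m$, the span realizes every sign vector with at most $r$ runs.*

**Proof.** Divide a combination by the last function and differentiate. Up to a positive factor, the result is a combination of $r-1$ functions of the same kind, with $\beta-1$ replacing $\beta$ in the second case. The first claim follows by induction and Rolle's theorem.

If $\sigma$ has $r'\le r$ runs, choose a nontrivial combination of $r'$ of the functions that vanishes at one point between each two consecutive runs. These zeros are simple and there are no others. The combination or its negative therefore realizes $\sigma$. ∎

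### 2.2 Earlier work

Work following [1] has concentrated on variable centers. In particular, Schmitt [16] proved superlinear lower bounds for Gaussian networks in which the centers and the individual widths all vary. For fixed centers and one shared width, we know of no earlier lower bound exceeding $p$.

General upper bounds do apply. That of Karpinski and Macintyre [8] gives $O(p^4)$ for Gaussians, and that of Goldberg and Jerrum [7] gives $O(p\log p)$ in the rational case. The closest work is by Pardeshi et al. [14], who obtain $O(p\log p)$ for weighted power means with unknown weights and exponent, a class closely related to the Gaussian one.

The number $2p$ is familiar from Cover [4], who showed that a $p$-dimensional space realizes *most* sign vectors on $(2-\delta)p$ points in general position. We shall arrange that the sign vectors missed at one width are supplied by another.

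## 3. Networks with two widths

### 3.1 Lower bounds

Given $\sigma$, put $\sigma'_j=(-1)^j\sigma_j$. The numbers of runs of $\sigma$ and $\sigma'$ add up to $m+1$. We use one width when $\sigma$ has few runs and the other when $\sigma'$ has few.

**Proposition 4.** *Suppose that $n\ge p$, the centers are affinely independent, and $c_1<c_2$. Then $\mathcal V(Y,\{c_1,c_2\})$ is at least $2p-2$ for Gaussians and at least $2p-1$ for functions of power type.*

**Proof.** For Gaussians, the ratio of the $i$th basis function to the first is

$$\exp\big((2\langle\mathbf x,\mathbf y_i-\mathbf y_1\rangle+\|\mathbf y_1\|^2-\|\mathbf y_i\|^2)/c^2\big).\tag{2}$$

By affine independence, we can give these $p-1$ ratios any positive values at width $c_1$ by choosing $\mathbf x$. Passing to $c_2$ raises them to the power $\gamma=c_1^2/c_2^2\in(0,1)$.

Let $m=2p-2$ and let $\varepsilon>0$ be small. Choose inputs whose design matrix at $c_1$ is, up to row factors,

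$$M_{ji}=j+i+\varepsilon B_{ji},\qquad B_{j1}=B_{j2}=0,\qquad B_{ji}=(-1)^jj^{\,i-3}\quad(i\ge3).$$

The first two columns span the affine functions of $j$, so the column space contains the columns of $B$. By Lemma 3, it realizes $\sigma$ whenever $\sigma'$ has at most $p-2$ runs, that is, whenever $\sigma$ has more than $p$ runs.

At $c_2$ the entries are $M_{ji}^\gamma$, which tend to $(j+i)^\gamma$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 3 supplies every $\sigma$ with at most $p$ runs.

For functions of power type, choose $\mathbf x_0$ outside the affine hull of $Y$ so that the numbers $d_i=c_1^2+\|\mathbf x_0-\mathbf y_i\|^2$ are distinct. The vectors $\mathbf x_0-\mathbf y_i$ are linearly independent. Hence the image of $\mathbf x\mapsto(c_1^2+\|\mathbf x-\mathbf y_i\|^2)_i$ contains a neighborhood of $(d_i)_i$.

Let $m=2p-1$ and fix $s_1<\dots<s_m$ close to 1. For small $\varepsilon>0$ there are inputs with

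$$(c_1^2+\|\mathbf x_j-\mathbf y_i\|^2)^\beta=(s_jd_i)^\beta(1+\varepsilon B_{ji}),$$

where now $B_{j1}=0$ and $B_{ji}=(-1)^jj^{\,i-2}$ for $i\ge2$. After scaling, the column space at $c_1$ contains the columns of $B$. It realizes $\sigma$ whenever $\sigma'$ has at most $p-1$ runs, which again means that $\sigma$ has more than $p$.

At $c_2$ the entries tend, up to column factors, to $(s_j+\kappa_i)^\beta$ with $\kappa_i=(c_2^2-c_1^2)/d_i$. Lemma 3 supplies the remaining sign vectors. ∎

### 3.2 The exact value

**Proposition 5.** *For any centers and any two widths, the VC dimension is at most $2p-1$. For Gaussians it is at most $2p-2$.*

**Proof.** Divide each row of the two design matrices by its first entry. The column spaces $E_1,E_2$ then both contain the all-one vector $\mathbf 1$, so $\dim(E_1+E_2)\le2p-1$. Lemma 2 gives the first claim.

Suppose that a Gaussian network shatters $m=2p-1$ points. After perturbing and relabeling them, we may assume that $\langle\mathbf x_j,\mathbf y_2-\mathbf y_1\rangle$ increases strictly with $j$. By (2), $E_1$ and $E_2$ contain vectors $\mathbf w_1$ and $\mathbf w_2$, respectively, with strictly increasing entries. Enlarge both spaces, if necessary, to dimension $p$.

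For each triple $j<k<l$, fix a vector $\mathbf z_{jkl}$ supported on that triple, with signs $(+,-,+)$, and orthogonal to $\mathbf 1$ and $\mathbf w_2$. Writing $u^\pm=\max(\pm u,0)$, define

$$\Phi(\mathbf u)=\sum_{j<k<l}\big(u_j^+u_k^-u_l^+-u_j^-u_k^+u_l^-\big)\,\mathbf z_{jkl}.$$

This map is continuous and odd. Each nonzero entry of each summand has the same sign as the corresponding entry of $\mathbf u$.

If $0\neq\mathbf u\in E_1^\perp$, then the nonzero entries of $\mathbf u$ change sign at least twice. Otherwise some combination of $\mathbf 1$ and $\mathbf w_1$ would have positive inner product with $\mathbf u$. It follows that $\Phi(\mathbf u)\ne0$.

Extend $\mathbf 1,\mathbf w_2$ to a basis of $E_2$ by vectors $\mathbf v_1,\dots,\mathbf v_{p-2}$. The unit sphere of $E_1^\perp$ has dimension $p-2$, and the Borsuk-Ulam theorem says that a continuous odd map from this sphere to $\mathbf R^{p-2}$ has a zero. Apply this to $\mathbf u\mapsto(\langle\Phi(\mathbf u),\mathbf v_i\rangle)_i$. We obtain a nonzero $\mathbf u\in E_1^\perp$ with $0\ne\Phi(\mathbf u)\in E_2^\perp$.

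By Lemma 2, neither space realizes a sign vector agreeing with the nonzero signs of $\mathbf u$. This is a contradiction. ∎

The two propositions give the following result.

**Theorem 6.** *Suppose that $n\ge p$, the centers are affinely independent, and $|C|=2$. Then $\mathcal V(Y,C)=2p-2$ for Gaussians, and $\mathcal V(Y,C)=2p-1$ for multiquadrics and inverse multiquadrics.*

The two widths may be arbitrarily close together.

## 4. Networks with few inputs

Section 3 prescribes every entry of the design matrix, which is impossible when $n$ is small. We show next that two input coordinates nevertheless suffice.

Very wide basis functions are known to behave like polynomials; see Driscoll and Fornberg [5] and, for exponentials, de Boor and Ron [3]. We place the inputs in a thin strip, where different widths imitate different spaces of monomials. These spaces are selected by a minimum-weight rule, like the corner cuts of Onn and Sturmfels [13].

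In sections 4.1 and 4.2 we fix $0<\delta<1/12$ and put $L=20/\delta$. We write $\mathbf N=\{0,1,\dots\}$ and $[m]=\{1,\dots,m\}$.

### 4.1 Polynomial discriminants of different shapes

For a finite set $A\subset\mathbf N^2$, let $\mathcal P(A)$ be the span of the monomials $a^{\mu_1}b^{\mu_2}$ with $\mu\in A$. A *column* of $A$ is a nonempty set consisting of all its elements with a given first coordinate.

**Definition 7.** *The set $A$ has* shape $R$ *if $|A|\ge(1-2\delta)p$ and $A$ has at most $Lp/R$ columns, each with at most $LR$ elements.*

Given distinct positive numbers $b_1,\dots,b_m$, a sign vector $\sigma$, and $I\subseteq[m]$, let $\operatorname{runs}(I)$ be the number of runs of $(\sigma_j)_{j\in I}$ when listed in increasing order of $b_j$. The next lemma is a standard Newton polygon construction.

**Lemma 8.** *Let the columns of $A$, from left to right, have sizes $r_1,\dots,r_s$. Suppose that $[m]$ splits into consecutive, possibly empty, intervals $I_1,\dots,I_s$ with $\operatorname{runs}(I_h)\le r_h$. Then, for all large $T$, $\mathcal P(A)$ realizes $\sigma$ on the points $(T^j,b_j)$.*

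**Proof.** Discard the columns whose intervals are empty, and let $e_1<e_2<\cdots$ be the first coordinates of the others. By Lemma 3, column $h$ provides a polynomial $a^{e_h}Q_h(b)$ with $\sigma_jQ_h(b_j)>0$ for $j\in I_h$. Put $\gamma_1=0$ and

$$\gamma_{h+1}=\gamma_h+(e_{h+1}-e_h)(\max I_h+\tfrac12).$$

For each $j$, the quantity $je_h-\gamma_h$ has a unique maximum, at the index $h$ with $j\in I_h$. Thus $\sum_hT^{-\gamma_h}a^{e_h}Q_h(b)$ has the required signs for large $T$. ∎

**Proposition 9.** *Let $N=\lceil12/\delta^2\rceil$. There are positive integers $R_1,\dots,R_N$, depending only on $\delta$, with the following property. If $A_k$ has shape $R_k$ for each $k$, then there are $m=\lfloor(2-12\delta)p\rfloor$ points in the plane on which every sign vector is realized by some $\mathcal P(A_k)$.*

**Proof.** Choose integers $R_1,q_1,R_2,q_2,\dots$ in turn, so large that

$$\frac{Lq_1\cdots q_{k-1}}{R_k}\le\delta,\qquad \Big(\frac{2eR_k}{L}\Big)^{2L/R_k}\le e^{\delta^2/8},\qquad q_k\ge\frac{8LR_k}{\delta}.\tag{3}$$

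A *$k$-family* is a collection of at most $s_k=Lp/R_k$ disjoint nonempty intervals of $[m]$, each with at most $2LR_k$ elements. It is determined by its sets of left and right endpoints. Since $m\le2p$, the number of $k$-families is at most $(2ep/s_k)^{2s_k}\le e^{\delta^2p/8}$.

*A random order.* Give each $j\in[m]$ a string of $N$ digits, the $k$th being uniform in $[q_k]$, with all choices independent. Choose distinct positive $b_j$ in the lexicographic order of the strings, breaking ties arbitrarily.

Fix $\sigma$. Let $\operatorname{runs}_k(I)$ be the largest number of runs over all orderings of $I$ compatible with the lexicographic order of the first $k$ digits. Then $\operatorname{runs}(I)\le\operatorname{runs}_k(I)$. For a $k$-family $\mathcal I$, put

$$X=\sum_{I\in\mathcal I}\big(\operatorname{runs}_k(I)-|I|/2\big).$$

We shall use repeatedly that inserting one sign into a sequence increases its number of runs by 0, 1 or 2.

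Condition on the first $k-1$ digits. They divide each $I$ into at most $q_1\cdots q_{k-1}$ classes. Sorting a class by the $k$th digit, with ties broken at random, orders it uniformly. If the class has $l_+$ positive and $l_-$ negative signs, with $l=l_++l_-$, its expected number of runs is $1+2l_+l_-/l\le1+l/2$.

An element shares its $k$th digit with another element of its interval with probability at most $2LR_k/q_k\le\delta/4$. All compatible orderings agree on the remaining elements, so the worst way of breaking ties adds at most two runs for each element that does share. The conditional expectation of $X$ is therefore at most

$$s_kq_1\cdots q_{k-1}+2m\delta/4\le2\delta p.$$

Changing one $k$th digit changes $X$ by at most 2. For a function of $m$ independent variables with this property, McDiarmid's inequality [11] states that $\Pr(X\ge\mathbf EX+z)\le e^{-z^2/(2m)}$. Hence $X\ge3\delta p$ has conditional probability at most $e^{-\delta^2p/4}$.

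Call $k$ *bad* for $\sigma$ if some $k$-family has $X\ge3\delta p$. This event depends only on the first $k$ digits. Given the first $k-1$, it has probability at most $e^{-\delta^2p/8}$. All $N$ indices are therefore bad with probability at most $e^{-3p/2}<2^{-m}$. We can thus fix the digits so that every $\sigma$ has an index that is not bad.

*Choosing the intervals.* Given $\sigma$, take such an index $k$, and let $r_1,\dots,r_s$ be the column sizes of $A_k$. Starting at 1, choose consecutive intervals $I_1,\dots,I_s$, each as long as possible subject to $|I_h|\le2r_h$ and $\operatorname{runs}(I_h)\le r_h$.

Suppose that they do not cover $[m]$. Then each has $|I_h|=2r_h$ or $\operatorname{runs}(I_h)\ge r_h-1$, so

$$r_h\le1+|I_h|/2+\big(\operatorname{runs}(I_h)-|I_h|/2\big)^+.$$

The intervals for which the last term is positive form a $k$-family. Summing over $h$, and using $s\le s_k\le\delta p$, gives

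$$(1-2\delta)p\le|A_k|<\delta p+m/2+3\delta p\le(1-2\delta)p,$$

which is impossible. Lemma 8 therefore applies, and one large $T$ serves for all $\sigma$. ∎

### 4.2 Wide basis functions on a thin strip

Restrict the inputs to $\mathbf x=(a,b,0,\dots,0)$ and write $t=1/c$. The $i$th basis function is then $G_i(ta,tb,t)$, where

$$G_i(a,b,t)=\psi\big(\|(a,b,0,\dots,0)-t\mathbf y_i\|^2\big).\tag{4}$$

For the moment, let $G_1,\dots,G_p$ be any functions analytic near the origin of $\mathbf R^3$, and expand

$$G_i(a,b,t)=\sum_{\mu\in\mathbf N^2}G_{\mu i}(t)\,a^{\mu_1}b^{\mu_2}.$$

For a $p$-element set $B\subset\mathbf N^2$, let $v(B)$ be the order of vanishing at $t=0$ of $\det(G_{\mu i}(t))_{\mu\in B,\,i\in[p]}$. We allow $v(B)=\infty$. Write $|\mu|$ for the sum of the entries of $\mu$, and put $\deg B=\sum_{\mu\in B}|\mu|$.

**Definition 10.** *The system $G_1,\dots,G_p$ is* $R$-regular *if some $p$-element set $B_0\subset\mathbf N^2\cap([0,2p/R]\times[0,3R])$ has $v(B_0)\le\deg B_0$.*

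**Lemma 11.** *Let the system be $R$-regular, where $R$ is a positive integer with $R^2\le p$. There is a set $A$ of shape $R$ such that every member of $\mathcal P(A)$ is a pointwise limit, as $\varepsilon\to0^+$, of linear combinations of the functions*

$$(a,b)\mapsto G_i\big(t\varepsilon^{\sqrt2}a,\ t\varepsilon^{\sqrt3\,p}b,\ t\big),\qquad t=\varepsilon^{R^2}.\tag{5}$$

**Proof.** Put $w(\mu)=(R^2+\sqrt2)\mu_1+(R^2+\sqrt3\,p)\mu_2$. The coefficient of $a^{\mu_1}b^{\mu_2}$ in (5) is $\varepsilon^{w(\mu)}G_{\mu i}(t)$. Unless it vanishes identically, the minor of these coefficients with row set $B$ is asymptotic to a nonzero multiple of $\varepsilon^{\omega(B)}$, where

$$\omega(B)=\sum_{\mu\in B}w(\mu)+R^2v(B).$$

Only finitely many sets have $\omega(B)\le\omega(B_0)$, so we may choose $B$ minimizing $\omega$. Since $1,\sqrt2,\sqrt3$ are linearly independent over the rationals, exchanging one element of $B$ for an element outside $B$ increases $\omega$ strictly.

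Invert the submatrix with row set $B$. For each $\mu\in B$, this gives a combination of the functions (5) of the form

$$a^{\mu_1}b^{\mu_2}+\sum_{\nu\notin B}\kappa_{\mu\nu}(\varepsilon)\,a^{\nu_1}b^{\nu_2}.\tag{6}$$

By Cramer's rule, $\pm\kappa_{\mu\nu}$ is the ratio of the minors for $(B\setminus\{\mu\})\cup\{\nu\}$ and $B$, so it tends to 0.

To control the tail of (6), note that Cauchy's estimates give $|G_{\nu i}(t)|\le M^{|\nu|+1}$ for some $M$ and all small $t$. Also $w(\nu)\ge|\nu|$, and the inverse submatrix has entries $O(\varepsilon^{-\omega(B)})$. For fixed $(a,b)$, the terms with $|\nu|\ge\omega(B)+1$ therefore sum to $O(\varepsilon)$. Hence (6) tends to $a^{\mu_1}b^{\mu_2}$.

It remains to find the shape. Every $\mu\in B_0$ has $|\mu|\le5p/R$, so

$$\sum_{\mu\in B}(R^2\mu_1+p\mu_2)\le\omega(B_0)\le\sum_{\mu\in B_0}\big(2R^2|\mu|+\sqrt2\,\mu_1+\sqrt3\,p\mu_2\big)\le19p^2R.$$

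At most $\delta p$ elements of $B$ have $\mu_1\ge19p/(\delta R)$, and at most $\delta p$ have $\mu_2\ge19R/\delta$. Deleting them leaves a set of shape $R$. ∎

### 4.3 Almost all centers

The next proof applies to Taylor coefficients the Gaussian mixture argument used in Micchelli's interpolation theorems [12].

**Lemma 12.** *Let $n\ge2$ and $R^2\le p$. The system (4) is $R$-regular for all $(\mathbf y_1,\dots,\mathbf y_p)$ outside the zero set of a nonzero polynomial.*

**Proof.** Expand $\psi(\|\mathbf x-\mathbf y\|^2)=\sum K_{\mu\nu}\mathbf x^\mu\mathbf y^\nu$ near the origin, and regard $\mathbf N^2$ as a subset of $\mathbf N^n$. Then $G_{\mu i}(t)=\sum_\nu K_{\mu\nu}t^{|\nu|}\mathbf y_i^\nu$.

Choose any $B_0=\{\nu^1,\dots,\nu^p\}$ in the box of Definition 10, avoiding $(0,0)$. The coefficient of $t^{\deg B_0}$ in the corresponding determinant is a polynomial in the centers. Its monomial $\prod_i\mathbf y_i^{\nu^i}$ has coefficient $\pm\det(K_{\mu\nu})_{\mu,\nu\in B_0}$. It suffices to show that this matrix is definite.

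In the Gaussian case, denote the coefficients by $K^G_{\mu\nu}$. We have

$$e^{-\|\mathbf x-\mathbf y\|^2}=\sum_\gamma\frac{2^{|\gamma|}}{\gamma!}h_\gamma(\mathbf x)h_\gamma(\mathbf y),\qquad h_\gamma(\mathbf x)=\mathbf x^\gamma e^{-\|\mathbf x\|^2}.$$

This expresses $\sum z_\mu z_\nu K^G_{\mu\nu}$ as a sum of squares indexed by $\gamma$. If $\gamma$ has maximal degree among the indices with $z_\gamma\neq0$, its term is $2^{|\gamma|}z_\gamma^2/\gamma!>0$. So the matrix is positive definite.

For power type, $K_{\mu\nu}=(-1)^l\psi^{(l)}(0)K^G_{\mu\nu}$ when $|\mu|+|\nu|=2l$, and both coefficients vanish when $|\mu|+|\nu|$ is odd. Since $(-1)^l\psi^{(l)}(0)=\Gamma(l-\beta)/\Gamma(-\beta)$, for $\mu,\nu\ne0$ we get

$$K_{\mu\nu}=\frac1{\Gamma(-\beta)}\int_0^\infty s^{|\mu|/2}K^G_{\mu\nu}\,s^{|\nu|/2}\,s^{-\beta-1}e^{-s}\,ds.$$

This is a nonzero multiple of an integral of positive definite matrices. ∎

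**Theorem 13.** *For every $\delta>0$ there are $N$ and $p_0$ such that the following holds for each of our basis functions, every $n\ge2$, and every $p\ge p_0$. For almost every choice of $p$ centers in $\mathbf R^n$, there is a set $C$ of at most $N$ widths, all powers of 2, with*

$$\mathcal V(Y,C)\ge(2-\delta)p.$$

**Proof.** After renaming $\delta$, it is enough to shatter $\lfloor(2-12\delta)p\rfloor$ points. Take $R_1,\dots,R_N$ from Proposition 9 and let $p\ge\max R_k^2$. For almost all centers, the system (4) is $R_k$-regular for every $k$. Lemma 11 gives sets $A_k$, and Proposition 9 then gives points $(a_j,b_j)$.

Use the inputs and widths

$$\mathbf x_j=(\varepsilon^{\sqrt2}a_j,\ \varepsilon^{\sqrt3\,p}b_j,\ 0,\dots,0),\qquad c_k=\varepsilon^{-R_k^2}.$$

The inputs do not depend on $k$. By Lemma 11, any sign vector realized by $\mathcal P(A_k)$ on the $(a_j,b_j)$ is realized on the $\mathbf x_j$ at width $c_k$, for all small $\varepsilon$. There are finitely many sign vectors, so a single sufficiently small $\varepsilon=2^{-l}$ serves for all of them. ∎

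### 4.4 An explicit condition for Gaussians

Some condition on the centers is needed. If they are collinear, the Gaussian sum in (1) is a positive function times a $p$-term exponential sum in one coordinate. Lemma 3 then gives $\mathcal V(Y,C)=p$ for every nonempty $C$. In the plane, concentration on a curve of low degree is the only possible obstruction.

**Theorem 14.** *For every $\delta>0$ there is a $d$ such that, for Gaussians with $n=2$ and $p\ge p_0$, the conclusion of Theorem 13 holds whenever no algebraic curve of degree at most $d$ contains more than $p/d$ centers. In particular, it holds for all large square grids.*

**Proof.** Let $d=\max R_k$. Write a center as $(\xi,\eta)$, and put $u=\xi+\tau\eta$ and $v=\eta$. Parametrize the inputs by $\mathbf x=\frac12(a,\tau a+b)$. Up to positive row and column factors, the basis functions are $G_i(ta,tb,t)$, where

$$G_i(a,b,t)=\exp\big(t(au_i+bv_i)\big).$$

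The minor with row set $B$ is a nonzero constant times $t^{\deg B}\det(u_i^{\mu_1}v_i^{\mu_2})$. Thus the system is $R$-regular if polynomials in $(u,v)$ of bidegree at most $(2p/R,3R)$ interpolate arbitrary values on $Y$.

We prove this interpolation property for $R\le d$ over the field $\mathbf R(\tau)$, with $\tau$ an indeterminate. It then holds for all but finitely many real $\tau$. One such $\tau$ serves for every $R_k$, and the proof of Theorem 13 applies.

By counting coefficients, some nonzero polynomial of bidegree at most $(p/R,R)$ vanishes on $Y$. Call one of its irreducible factors *fixed* if it is a scalar multiple of a polynomial in $\mathbf R[\xi,\eta]$. Let $Q$ be the product of the distinct other factors. Let $Y_1$ be the set of centers at which $Q$ vanishes, and put $Y_0=Y\setminus Y_1$.

The total degree of a fixed factor equals its degree in $v$. So $Y_0$ lies on a real curve of degree at most $R$, and $|Y_0|\le p/R$. Since $u$ separates the centers, the products of $Q$ with polynomials in $u$ of degree less than $p/R$ take arbitrary values on $Y_0$ and vanish on $Y_1$. It remains to interpolate on $Y_1$, which we may assume is nonempty.

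Let $\partial$ denote differentiation in $\tau$ with $\xi,\eta$ held fixed. Then $\partial Q$ vanishes on $Y_1$. Its bidegree is at most $(p/R,R+1)$, because $\partial u=v$.

We claim that $Q$ and $\partial Q$ are coprime. As $Q$ is squarefree, a common irreducible factor $F$ would divide $\partial F$, making $\partial F$ a scalar multiple of $F$. Normalize one coefficient of $F$, as a polynomial in $\xi,\eta$, to be 1. The scalar must then be 0, so $F$ is fixed, a contradiction.

Finally, the common zeros of coprime polynomials of bidegrees $\mathbf d_1,\mathbf d_2$ impose independent conditions on polynomials of bidegree at most $\mathbf d_1+\mathbf d_2$. Indeed, their ideal sheaf $\mathcal J$ on $\mathbf P^1\times\mathbf P^1$ has the Koszul resolution

$$0\to\mathcal O\to\mathcal O(\mathbf d_1)\oplus\mathcal O(\mathbf d_2)\to\mathcal J(\mathbf d_1+\mathbf d_2)\to0,$$

and $H^1(\mathcal O(\mathbf d_i))=H^2(\mathcal O)=0$ gives $H^1(\mathcal J(\mathbf d_1+\mathbf d_2))=0$. Hence bidegree $(2p/R,2R+1)$ suffices on $Y_1$.

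For the last assertion, a curve of degree $d$ contains at most $d\sqrt p$ points of a $\sqrt p\times\sqrt p$ grid. ∎

## 5. Upper bounds

### 5.1 Linear weights with a few nonlinear parameters

Consider any class of functions $\rho(\langle\boldsymbol\lambda,\mathbf g(\mathbf x,\theta)\rangle)$, where $\boldsymbol\lambda\in\mathbf R^p$ and $\theta$ ranges over a set $\Theta$. Treating all the parameters alike, as in [7], costs a logarithmic factor for each of them. We avoid this by eliminating $\boldsymbol\lambda$ first, adapting the familiar count of the cells of a hyperplane arrangement by their extreme points.

**Lemma 15.** *Suppose that the class shatters $\mathbf x_1,\dots,\mathbf x_m$, and write $\mathbf g_j=\mathbf g(\mathbf x_j,\theta)$. Suppose that any $m$ polynomials of degree at most $2p$ in the entries of $\mathbf g_1,\dots,\mathbf g_m$ take at most $Z$ sign vectors in $\{\pm1\}^m$ as $\theta$ varies. Then*

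$$m\le2p+2\sqrt{p\ln Z}+2\ln Z.\tag{7}$$

**Proof.** For each $\sigma$, choose a parameter $\theta_\sigma$ at which that classification is obtained. For all sufficiently small positive $\eta_1,\dots,\eta_m$, each polyhedron

$$\{\boldsymbol\lambda:\ \sigma_j(\langle\boldsymbol\lambda,\mathbf g_j\rangle+\eta_j)\ge0\text{ for all }j\},\qquad\theta=\theta_\sigma,\tag{8}$$

is nonempty. By avoiding finitely many proper subspaces, choose $\boldsymbol\eta$ so that the following hold for every $\theta_\sigma$ and every $S\subseteq[m]$.

- If the $\mathbf g_j$ with $j\in S$ are dependent, the equations $\langle\boldsymbol\lambda,\mathbf g_j\rangle+\eta_j=0$ for $j\in S$ have no common solution.
- If they are independent, with Gram matrix $H_S$, then $H_S^{-1}\boldsymbol\eta_S$ has no zero entry.

Let $\boldsymbol\lambda^*$ be the point of least norm in (8), and let $S$ be its set of tight constraints. The corresponding $\mathbf g_j$ are independent, so $|S|\le p$. The optimality conditions give

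$$\boldsymbol\lambda^*=\sum_{j\in S}\alpha_j\mathbf g_j,\qquad\sigma_j\alpha_j\ge0,\qquad\boldsymbol\alpha=-H_S^{-1}\boldsymbol\eta_S.$$

Thus $\sigma_j$ is the sign of $\alpha_j$ for $j\in S$, and the sign of $\langle\boldsymbol\lambda^*,\mathbf g_j\rangle+\eta_j$ for $j\notin S$. After multiplication by $\det H_S>0$, these $m$ nonzero quantities are polynomials of degree at most $2p$ in the entries of the $\mathbf g_j$. The polynomials depend only on $S$ and $\boldsymbol\eta$, so each $S$ arises from at most $Z$ sign vectors.

For $m\ge2p$, Hoeffding's bound on the binomial tail now gives

$$2^m\le Z\sum_{i=0}^p\binom mi\le Z\,2^m\exp\Big(-\frac{(m-2p)^2}{2m}\Big).$$

Solving $(m-2p)^2\le2m\ln Z$ yields (7). ∎

**Theorem 16.** *Suppose that $\Theta\subseteq\mathbf R^k$ and that, for each $\mathbf x$, the entries of $\mathbf g(\mathbf x,\theta)$ are polynomials of degree at most $d$ in $\theta$, where $k,d\ge1$. Then the VC dimension is at most*

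$$2p+O\big(\sqrt{pk\log(pd)}+k\log(pd)\big).$$

**Proof.** Suppose that $m\ge k$ points are shattered. Warren's theorem [17] states that $m$ polynomials of degree at most $D$ in $k$ variables take at most $(4eDm/k)^k$ sign vectors in $\{\pm1\}^m$. We may therefore take $Z=(8epdm/k)^k$.

By (7), $m\le3p+3\ln Z$, and hence $m/k\le3p+3\ln(8epd)+3\ln(m/k)$. This gives $m/k=O(pd)$ and $\ln Z=O(k\log(pd))$. Substitution in (7) completes the proof. ∎

### 5.2 Application to the width

**Corollary 17.** *The following bounds hold for all $n$ and $Y$.*

1. *If $C$ is finite, then $\mathcal V(Y,C)\le2p+2\sqrt{p\ln|C|}+2\ln|C|$.*
2. *If $\psi$ is rational, then $\mathcal V(Y,C)\le2p+O(\sqrt{p\log p})$ for every $C$.*
3. *For Gaussians with inputs and centers in $\{0,\dots,B\}^n$, the VC dimension is at most $2p+O\big(\sqrt{p\log(pnB)}+\log(pnB)\big)$ for every $C$.*

**Proof.** For the first bound, take $Z=|C|$ in Lemma 15. (This case also follows directly from Sauer's lemma.)

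For the second, multiply the functions $(c^2+\|\mathbf x-\mathbf y_i\|^2)^\beta$ by the positive quantity $\prod_l(c^2+\|\mathbf x-\mathbf y_l\|^2)^{-\beta}$. They become polynomials of degree $|\beta|(p-1)$ in $\theta=c^2$, and Theorem 16 applies.

For the third, substitute $\theta=e^{-1/c^2}$, in the manner of Bartlett and Williamson [2]. The basis functions become monomials of degree at most $nB^2$. ∎

Combining these bounds with Theorems 6 and 13 gives the asymptotic value.

**Corollary 18.** *As $p\to\infty$, we have $\mathcal V(Y,C)=(2+o(1))p$ in each of the following cases.*

1. *The centers are affinely independent, $n\ge p$, $|C|\ge2$, and either $\ln|C|=o(p)$ or $\psi$ is rational.*
2. *The function $\psi$ is rational, $C=(0,\infty)$, $n\ge2$, and the centers lie outside a set of measure zero.*

For the remaining cases we have a weaker bound. Its proof uses Wronskians as in Koiran, Portier and Tavenas [10].

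**Proposition 19.** *For each of our basis functions, and all $n$, $Y$ and $C$, we have $\mathcal V(Y,C)=O(p\log p)$.*

**Proof.** Each polynomial in Lemma 15 has at most $M=(mp+1)^{2p}$ monomials. We bound its number of zeros in $c$, assuming that it does not vanish identically. For Gaussians the monomials are real powers of $e^{-1/c^2}$, so Lemma 3 gives fewer than $M$ zeros.

For power type, each monomial has the form $\prod_{l=1}^{mp}(s+D_l)^{e_l}$, with $s=c^2$ and $D_l\ge0$. Choose among them a basis $h_1,h_2,\dots$ of their span. The Wronskian of $h_1,\dots,h_i$ is $h_1\cdots h_i$ times a nonzero rational function whose numerator has degree at most $mpi^2$. On an interval where none of these Wronskians vanishes, a nontrivial combination has fewer than $M$ zeros (Pólya [15]). There are therefore $O(mpM^4)$ zeros in all.

In either case $\ln Z=O(p\log(mp))$, and (7) gives $m=O(p\log p)$. ∎

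## 6. Conclusion

The equality between the VC dimension and the number of weights, established for fixed widths in [1], fails by a factor of two once the width is selected from the data. In high dimension, a choice between any two widths is enough, and we have found the exact value. In the plane, a bounded number of widths comes arbitrarily close to the same factor for almost all centers. These are worst-case statements: the shattered sets are nearly degenerate, and the widths used in section 4 are very large.

Two problems remain. The first is whether the upper bound $(2+o(1))p$ holds for Gaussians and the other nonrational basis functions when the width and the inputs are unrestricted. It would suffice to bound by $2^{o(p)}$ the number of real zeros of the determinants arising in Lemma 15. Questions of this kind are related to Koiran's real $\tau$-conjecture [9], for which a disproof has recently been given [18]. The second is to determine the effect of the width for multiquadrics and inverse multiquadrics when $n=1$, where for Gaussians it has none.
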